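# How Many to Match: Order-Optimal Cost Balancing for Flexible Batches of Complete Tuples

Claude

*Autonomous unpublished manuscript*

**Abstract.**

**Problem definition:** Liu, Zhang, and Zhang (2026) study a platform that matches one complete tuple at a time, at a cost that falls as its queues grow. They show that ignorance of future arrivals costs a factor of at most 2. We ask what it costs when the platform also chooses how many complete tuples to dispatch together. We keep their linear waiting costs and finite balanced arrival streams. A dispatch may have any positive cost that is nondecreasing in the batch size and nonincreasing in the pool left behind.

**Methodology/results:** Let $B$ be the batch capacity, let $\kappa$ be the waiting-cost rate of a tuple divided by that of its most patient member, and put $\Lambda=16+\min\{\kappa,B\}$. In every market with at least two types, the best competitive ratio, in the worst case over such costs, is $\Theta(\log\log\Lambda)$ for deterministic policies. It is $\Theta(\log\log\log\Lambda)$ for randomized policies against an oblivious adversary. Both orders are attained by applying cost balancing to several nested waiting accounts. With unlimited capacity, the worst-case deterministic ratio is at least 4 in every market. In that setting, deterministic threshold rules that forget their history at each dispatch have unbounded ratio.

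**Managerial implications:** In this model, flexible batching admits a forecast-free guarantee that does not deteriorate with demand volume. The guarantee grows, very slowly, only when large batches are allowed and some type bears a very small share of a tuple's waiting cost.

## 1. Introduction

A matching platform gains from delay in two ways. A thicker pool offers better partners, and a larger batch spreads the fixed cost of a dispatch. The two gains call for different actions. To exploit thickness, the platform should leave agents in the pool. To exploit batching, it should remove many at once.

Liu, Zhang, and Zhang (2026) isolate the first effect. Each of their matches removes one agent of every type, at a cost that is nonincreasing in the queue lengths. Their Cost-Balancing (CB) rule matches when the waiting cost since the previous match reaches the current matching cost. It is 2-competitive, and no deterministic rule does better. Their proof compares the $k$-th matches of two policies, and they note that it does not cover variable clearing actions.

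We study both effects together by letting a dispatch remove several complete tuples. Does the factor 2 survive? If not, which features of the market determine its replacement?

The factor 2 does not survive. Its replacement depends on a quantity that plays no role in the original guarantee: how unevenly the waiting cost is shared among the types.

### Our Contributions

All results concern balanced instances and costs satisfying Assumption 1 below.

1. We give a deterministic policy, Nested Cost-Balancing, with ratio $O(\log\log\Lambda)$. A simpler version has ratio at most $4\kappa+17$, which is 21 for a single queue.
2. We prove a matching lower bound for every choice of waiting rates and capacity with at least two types.
3. For the same markets, we show that the optimal randomized ratio is $\Theta(\log\log\log\Lambda)$.
4. For unlimited capacity, we prove a deterministic lower bound of 4 in every market. We also show that adding a memoryless batch-size choice to CB gives an unbounded ratio.

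Section 2 reviews related work. Section 3 gives the model, algorithm, and main results. Section 4 explains the design, Section 5 analyzes deterministic policies, and Section 6 treats randomization. Section 7 concludes. The lower bounds are proved in the appendix.

## 2. Literature Review

### 2.1. Match Timing and Batching

The closest work is Liu et al. (2026), whose base model is our case $B=1$. We borrow their comparison of policies by rank. Balancing rules also have a history in inventory control (Levi et al. 2007).

When every batch has the same cost, the problem is TCP acknowledgment. Its optimal ratios are 2 and $e/(e-1)$ (Dooly et al. 2001, Karlin et al. 2003). Bhimaraju et al. (2023) obtain ratio 3 for monotone subadditive costs of a batch's contents. Kawase and Nakayoshi (2024) classify zero-one costs of its size.

In these batching models, the pool left behind does not affect the price. We allow that dependence, and we do not improve their constants on their own models.

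### 2.2. Doubling and Online Covering

Our price ladders use the doubling method of online bidding (Chrobak et al. 2008). Bienkowski et al. (2021) used bidding to prove a lower bound of 4 for aggregation on a path, and Proposition 4 follows that idea.

The other lower bounds on general policies adapt the adversaries of Meyerson (2005) for the parking permit problem. Coester and Turoczy (2026) give sharp bounds for that problem, and Bhore et al. (2026) carry its adversary over to acknowledgment with general delay costs. Our randomized policy uses the multiplicative update of online covering (Alon et al. 2009, Buchbinder and Naor 2009).

The new steps are a charging argument that confines the difficulty to $O(\log\Lambda)$ scales of pool size, and an encoding of permit problems in one fixed monotone matching cost.

## 3. Model, Algorithm, and Main Results

### 3.1. The Flexible-Batch Matching Problem

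There are $N\ge1$ types. A waiting agent of type $i$ costs $c_i>0$ per unit time. We scale time so that $\sum_i c_i=1$ and put $\kappa=1/\min_i c_i$. Throughout, $\log$ has base 2.

Let $\mathbf A(t)$ count the arrivals up to and including time $t$, and let $K(t)=\min_i A_i(t)$. All arrivals at an instant are revealed before any decision at that instant. An instance is finite and *balanced*: every type has the same total number of arrivals.

A *dispatch* removes $b$ agents of each type, where $1\le b\le B$ and $B$ may be infinite. If it leaves the pool $\mathbf y\in\mathbb Z_+^N$, it costs $g(\mathbf y,b)$. Several dispatches may occur at one instant. A policy must eventually dispatch everyone. Its cost $J$ is the sum of its waiting and dispatch costs.

**Assumption 1.** The cost $g(\mathbf y,b)$ is positive and finite, componentwise nonincreasing in $\mathbf y$, and nondecreasing in $b$.

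For $B=1$, this is the assumption of Liu et al., with $g(\mathbf y,1)=f(\mathbf y+\mathbf 1)$.

**Remark 1.** Neither restriction on batches can simply be dropped.

- Without monotonicity in $b$, take $g\equiv1$ except that $g(\mathbf 0,1)$ is huge. A $\rho$-competitive policy clears two initial tuples before time $\rho$. A third tuple at time $\rho$ forces the huge price, while the offline cost is at most $2\rho+1$.
- With nonproportional actions such as $(1,1)$ and $(1,2)$, a policy must eventually clear the pool $(1,1)$. One more type-2 arrival then leaves it unable to finish a feasible instance.

Let $G(\mathbf y,b)$ be the least cost of reducing the pool $\mathbf y+b\mathbf 1$ to $\mathbf y$ by dispatches at one instant, with $G(\mathbf y,0)=0$. Then $G$ is nonincreasing in $\mathbf y$. It is also nondecreasing in $b$, because removing one tuple from the first dispatch of a sequence changes none of the residual pools.

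### 3.2. The Nested Cost-Balancing Algorithm

Put $\Lambda=16+\min\{\kappa,B\}$. Let $D$ be the least integer with $2^D>\lceil\log\Lambda\rceil$, and let $F=2D+3$. Thus $F=\Theta(\log\log\Lambda)$.

**Phases.** The policy keeps an integer *level* $\ell$, initially 0. Set $K_0=0$ and $T_0=-\infty$. Phase $p\ge1$ begins at the first time $T_p>T_{p-1}$ at which
$$K(t)-K_{p-1}\ge\max\{1,2\ell\}.$$
At that time we set $K_p=K(T_p)$ and $\ell=n_p:=K_p-K_{p-1}$.

These $n_p$ tuples form the *cohort*. Older tuples that are still waiting are *riders*. The $u(t)=K(t)-K_p$ newer tuples wait for the next phase. Within a phase, $\ell$ never increases. For $0\le z\le\ell$, define
$$P_t(\ell,z)=G\big(\mathbf A(t)-(K_p-z)\mathbf 1,\ \ell-z\big).$$
This is the price of reducing the cohort from $\ell$ to $z$ if riders are ignored.

**Offers.** An *offer* has a target $z$ and a posted price. *Executing* it means dispatching $\ell-z$ cohort tuples and then $\ell-z$ riders, or all riders if fewer remain. Each of the two steps uses the cheapest splitting into dispatches.

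A *ladder* opened at time $t_0$ and level $\ell_0$ contains one offer, or *rung*, for each $i\in\mathbb Z$. Rung $i$ has posted price $2^i$ and target
$$z_i=\min\{z:P_{t_0}(\ell_0,z)\le2^i\}.$$
While the ladder is open and $\ell\ge1$, its active rung is the least $i$ with $z_i<\ell$. This rung exists because prices are positive and finite.

The *scale* of $\ell\ge1$ is $\lfloor\log\ell\rfloor$. A *block* is a set of scales $\{v,\dots,v+2^a-1\}$, where $0\le a\le D$ and $2^a$ divides $v$. When $\ell\ge1$, the following $F$ offers are active.

- The active rung of the *phase ladder*, which is opened at $T_p$.
- For each of the $D+1$ blocks containing the current scale, the active rung of that block's ladder. This ladder is opened when the scale first lies in the block during the phase, and closed when the scale leaves it.
- For each of the same blocks, an *exit offer* with target $2^v-1$ and time-varying posted price $P_t(\ell,2^v-1)$.

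All offers are discarded when the phase ends. By monotonicity of $G$, an active offer with target $z$ has posted price at least $P_t(\ell,z)$.

**Algorithm 1 (Nested Cost-Balancing, $\mathrm{NCB}_\alpha$).**

1. Give each offer an account, initially 0, that grows at rate $\ell$ while the offer is active.
2. After each arrival epoch and each change of $\ell$, start a new phase if its condition holds.
3. Whenever an active offer's posted price is at most $\alpha$ times its account, execute it and set $\ell$ to its target. Break ties in a fixed order.

### 3.3. Main Results

A policy is $\rho$-competitive if $\mathbb E[J]\le\rho J^{OPT}$ on every fixed finite balanced instance, where $J^{OPT}$ is the offline optimum. Policies may know $g$. Let $\rho_{\rm det}(\mathbf c,B)$ be the supremum, over $g$ satisfying Assumption 1, of the best deterministic ratio. Define $\rho_{\rm rand}(\mathbf c,B)$ likewise for randomized policies.

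**Theorem 1.** *Let $N\ge1$ and suppose Assumption 1 holds.*

*(a) $\mathrm{NCB}_{14}$ is $(9+56F)$-competitive.*

*(b) The version that uses only the phase ladder, with $\alpha=8/\kappa$, is $(4\kappa+17)$-competitive.*

**Theorem 2.** *For every $N\ge2$, every $\mathbf c$, and every $B$,*
$$\rho_{\rm det}(\mathbf c,B)=\Theta(\log\log\Lambda),\qquad \rho_{\rm rand}(\mathbf c,B)=\Theta(\log\log\log\Lambda).$$
*The implied constants are absolute.*

## 4. The Nested Balancing Principle

If prices stayed fixed during a phase, one ladder would suffice. The difficulty is that surplus agents of one type can lower prices while the cohort waits.

A small surplus is harmless, because leaving a few more tuples behind earns the same discount. A very large surplus is also harmless, because the offline schedule must pay for its waiting. What remains is a surplus between about $\ell$ and $\kappa\ell$. This condition can hold on only $O(\log\kappa)$ scales per phase, and the blocks handle those scales. Three lemmas support the argument.

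The $k$-th tuple dispatched by a schedule has *rank* $k$. For $k\le k'\le K(t)$, the *price* of the rank interval $(k,k']$ at time $t$ is $G(\mathbf A(t)-k'\mathbf 1,k'-k)$. In particular, $P_t(\ell,z)$ is the price of $(K_p-\ell,K_p-z]$.

**Lemma 1.** *Suppose a rank interval is covered by batches that some schedule has dispatched by time $t$. Then its price at time $t$ is at most the total cost of those batches.*

*Proof.* The batches that meet the interval are consecutive. Postponing them to time $t$ enlarges their residual pools, so their total cost bounds the price of their union. Passing to a subinterval weakly decreases $b$ and weakly increases $\mathbf y$. ∎

Fix an optimal offline schedule, OPT. Write $\mathbf X^*(t)$ for its pool, $q^*(t)=\min_iX_i^*(t)$, and $w^*(t)=\sum_ic_iX_i^*(t)$. Then
$$q^*\le w^*,\qquad \max_iX_i^*\le\kappa w^*.\tag{1}$$
Let $W^*$ and $S^*$ be its total waiting and dispatch costs. The *weight* of a set $E$ of times is $\int_E\ell(t)\,dt$. Let $Y$ be the weight of all times.

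The next two lemmas apply to any policy that uses the phases and offers of Section 3.2.

**Lemma 2.** *Suppose the number of waiting cohort tuples is always at most $\ell$, and equals $\ell$ just before each execution. Let $\Pi$ be the sum of the posted prices of executed offers. Then*
$$J\le W^*+4Y+2\Pi.$$

*Proof.* Riders never outnumber the waiting cohort tuples. Executions preserve this property. Phase changes also preserve it, because at most $2\ell$ old tuples remain and the new cohort has at least $2\ell$ tuples.

Between events, $u\le2\ell$. The policy therefore holds at most $4\ell$ complete tuples. The rest of its waiting rate is $\sum_ic_i(A_i(t)-K(t))\le w^*(t)$.

Each step of an execution removes at most $\ell-z$ tuples and leaves at least $\mathbf A(t)-(K_p-z)\mathbf 1$. Each step therefore costs at most the posted price. ∎

Call a policy *$\gamma$-responsive* if the following holds for every offer and every $\pi>0$. The times at which the offer is active with posted price at most $\pi$ have weight at most $\gamma\pi$.

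**Lemma 3.** *Suppose a $\gamma$-responsive policy opens a ladder at $(t_0,\ell_0)$, and $P_{t_0}(\ell_0,z)\le\pi$ for some $\pi>0$. Then the times at which the ladder is open and $\ell>z$ have weight at most $4\gamma\pi$.*

*Proof.* Choose $i$ with $\pi\le2^i<2\pi$. Then $z_i\le z$, so at these times the active rung is at most $i$. The total weight is at most $\sum_{i'\le i}\gamma2^{i'}<4\gamma\pi$. ∎

## 5. Competitive Ratio Analysis

### 5.1. Proof of Theorem 1

The main step is a charging bound that does not depend on the number of blocks.

**Proposition 1.** *A $\gamma$-responsive policy that uses all the offers satisfies*
$$Y\le2W^*+28\gamma S^*.$$
*If it uses only the phase ladder, then $Y\le\kappa W^*+8\gamma S^*$.*

*Proof.* Let $S_p$ be OPT's dispatch cost during $(T_{p-1},T_{p+1})$, where $T_{p+1}=\infty$ for the last phase. Each instant lies in at most two such intervals, so $\sum_pS_p\le2S^*$. Fix a phase $p$ and divide its times with $\ell\ge1$ into three cases.

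*Case A: $\max_iX_i^*(t)<\ell(t)$.* Among these times, choose $t$ that minimizes $z:=\max_iX_i^*(t)$. By time $t$, OPT has dispatched
$$k^*=K(t)-q^*(t)\ge K_p-z$$
tuples. It dispatched every rank above $K_{p-1}$ after $T_{p-1}$. Also $\mathbf X^*(t)\le z\mathbf 1$ and $k^*-K_{p-1}\ge n_p-z$. Monotonicity and Lemma 1 give
$$P_{T_p}(n_p,z)\le G(z\mathbf 1,n_p-z)\le G\big(\mathbf X^*(t),k^*-K_{p-1}\big)\le S_p.$$
We have $\ell>z$ at every time in Case A. By Lemma 3, applied to the phase ladder, this case has weight at most $4\gamma S_p$.

Outside Case A, inequality (1) gives $\ell\le\kappa w^*$. This proves the second claim.

*Case B: $w^*(t)\ge\ell(t)/2$.* Over all phases, these times have weight at most $2W^*$.

*Case C: all other times.* We show that their weight is at most $10\gamma S_p$. By (1), these times satisfy
$$q^*<\ell/2,\qquad \ell\le\max_iX_i^*<\kappa\ell/2.$$

**Step 1: few scales occur.** The function
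$$M(t):=\max_iA_i(t)-K_p=u(t)+\max_iX_i^*(t)-q^*(t)$$
is nondecreasing. In Case C it satisfies $\ell/2<M<(2+\kappa/2)\ell$. For times $t<t'$ in Case C, it follows that
$$\ell(t)<2M(t)\le2M(t')<(\kappa+4)\ell(t').$$
Their scales therefore differ by at most $\lceil\log(\kappa+4)\rceil$.

**Step 2: assign scales to batches of OPT.** For $1\le x\le n_p$, give the rank $K_p-x+1$ the scale $\lfloor\log x\rfloor$. The last rank of scale $j$ is $K_p-2^j+1$. Call it the *marker* of $j$.

For a batch $o$ that OPT dispatches at a time $s_o<T_{p+1}$, define:

- $I_o$, the interval of scales whose markers lie in $o$;
- $R_o$, the interval of all ranks with those scales;
- $\pi_o$, the total cost of the batches of OPT that meet $R_o$.

Discard batches with $I_o$ empty. The intervals $R_o$ are disjoint, and each ends at a rank of its own batch $o$. A batch meeting three of them would contain the last ranks of two, which is impossible. Every batch meeting $R_o$ is dispatched in $(T_{p-1},s_o]$. Hence
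$$\sum_o\pi_o\le2S_p.\tag{2}$$
By Lemma 1, for any $t\ge s_o$ in the phase,
$$P_t(\ell,2^j-1)\le\pi_o\quad\text{if } j\le\lfloor\log\ell\rfloor\text{ and both lie in }I_o.\tag{3}$$

Consider a time $t$ in Case C with scale $j$. Since $q^*(t)<\ell/2<2^j$, OPT has already dispatched the marker of $j$. Thus $j\in I_o$ for a unique batch $o$, and $s_o\le t$. Let $E_o$ be the set of times assigned to $o$ in this way.

**Step 3: bound the weight of each nonempty $E_o$.** Let $j^-$ and $j^+$ be the least and greatest scales on $E_o$. Batch $o$ contains both markers, so
$$B\ge2^{j^+}-2^{j^-}+1\ge2^{j^+-j^-}.$$
Together with Step 1, this gives $j^+-j^-\le\lceil\log\Lambda\rceil<2^D$.

Take the largest $a\le D$ such that $[j^-,j^+]$ contains a multiple $v$ of $2^a$. Neither $v-2^a$ nor $v+2^a$ lies in this interval. For $a<D$, this follows from maximality, and for $a=D$, from the length bound. The interval is therefore covered by the block $V^+=[v,v+2^a)$ and, if $j^-<v$, the block $V^-=[v-2^a,v)$.

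At the times of $E_o$ with scale in $V^+$, the exit offer of $V^+$ is active. By (3), its price is at most $\pi_o$. These times have weight at most $\gamma\pi_o$.

Suppose $j^-<v$. The ladder of $V^-$ opens after a time of $E_o$ with scale $j^+$, and hence after $s_o$. Its opening scale lies in $[j^-,v)\subseteq I_o$. By (3) and Lemma 3 with $z=2^{j^-}-1$, the remaining times of $E_o$ have weight at most $4\gamma\pi_o$.

By (2), Case C has weight at most $10\gamma S_p$. Summing over cases and phases gives
$$Y\le2W^*+14\gamma\sum_pS_p\le2W^*+28\gamma S^*.\qquad∎$$

*Proof of Theorem 1.* After the last arrival, every positive level is lowered in finite time, and at most one more phase begins. The policy therefore clears the instance.

Between events, each active account is below its posted price divided by $\alpha$. Thus the policy is $(1/\alpha)$-responsive. Each offer is executed at most once, at a posted price of at most $\alpha$ times its account. Since $F$ accounts grow at a time, $\Pi\le\alpha FY$.

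For (a), Proposition 1 with $\alpha=14$ gives $Y\le2J^{OPT}$. Lemma 2 then gives
$$J\le W^*+(4+28F)Y\le(9+56F)J^{OPT}.$$
For (b), we have $\Pi\le\alpha Y$ and $Y\le\kappa J^{OPT}$. Hence
$$J\le W^*+(4+16/\kappa)Y\le(4\kappa+17)J^{OPT}.\qquad∎$$

### 5.2. The Fragility of Rules That Reset

A *reset rule* is a deterministic policy given by thresholds $\omega(\mathbf x)>0$. With pool $\mathbf x$, it dispatches as soon as the waiting cost $W$ since its previous dispatch is at least $\omega(\mathbf x)$. The batch size depends only on $\mathbf x$ and $W$. Examples include CB with a fixed batch size, with the largest affordable batch, and with a full clearing of the pool.

**Proposition 2.** *Let $B=\infty$, with any $N$ and $\mathbf c$. There is one cost satisfying Assumption 1 under which every reset rule has unbounded competitive ratio.*

A ladder avoids this failure by carrying its budget from one dispatch to the next.

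### 5.3. Optimality of the Deterministic Guarantee

**Proposition 3.** *Let $N\ge2$, let $d\ge1$ be an integer, and put $L=4^d$. If $\min\{\kappa,B\}\ge(2L)^L$, then $\rho_{\rm det}(\mathbf c,B)\ge(d+1)/42$.*

For the largest admissible $d$, we have $\log\log\Lambda=O(d)$. If no $d$ is admissible, $\Lambda$ is bounded and the trivial lower bound 1 suffices. Together with Theorem 1(a), this proves the deterministic half of Theorem 2.

The factor 2 also fails for a single queue and for markets with equal waiting rates.

**Proposition 4.** *For every $N\ge1$ and every $\mathbf c$, $\rho_{\rm det}(\mathbf c,\infty)\ge4$.*

## 6. Beyond Deterministic Policies

NCB loses the factor $F$ because it credits each unit of waiting to $F$ accounts. A randomized policy can let the offers share that credit.

**Proposition 5.** *Under Assumption 1, for every $N\ge1$ there is a randomized policy with competitive ratio at most $9+112\ln(1+F)$.*

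*Proof.* We first define a deterministic level process and then round it.

*The level process.* Use the phases and offers of Section 3.2. Give each offer $o$ a mass $x_o$, initially 0. While $o$ is active with posted price $p_o$, let
$$\dot x_o=\alpha\Big(x_o+\frac1F\Big)\frac{\ell}{p_o},\qquad\alpha=14\ln(1+F).$$
Let $\sigma$ be the total mass of the current phase's offers, active or not, whose targets are below $\ell$. When $\sigma$ reaches 1, lower $\ell$ to the largest such target that has positive mass. This makes $\sigma<1$ again. As before, the level eventually stays at 0.

Every active offer has target below $\ell$, so the active masses sum to at most 1. Consequently
$$\sum_op_o\dot x_o\le2\alpha\ell.\tag{4}$$
While $o$ is active with $p_o\le\pi$, the quantity $\ln(x_o+1/F)$ grows at rate at least $\alpha\ell/\pi$. Its total increase is at most $\ln(1+F)$. The process is therefore $(1/14)$-responsive, and Proposition 1 gives $Y\le2J^{OPT}$.

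*Rounding.* Let $\hat\ell$ be the actual number of waiting cohort tuples. At the start of a phase, $\hat\ell=\ell$. Consider a stretch of the phase on which $\ell\ge1$ is constant, and let $\sigma_0$ be the initial value of $\sigma$.

If $\hat\ell<\ell$, do nothing during the stretch. Otherwise draw $U$ uniformly from $(\sigma_0,1)$. If $\sigma$ reaches $U$ during the stretch, execute one active offer at that moment, choosing $o$ with probability $\dot x_o/\dot\sigma$.

We claim the following invariant: $\hat\ell\le\ell$, and for each $z<\ell$, the probability that $\hat\ell=z$ is the total mass of offers with target $z$. Suppose it holds at the start of the stretch. Then $\Pr(\hat\ell=\ell)=1-\sigma_0$, so $o$ is executed with unconditional probability density
$$(1-\sigma_0)\cdot\frac{\dot\sigma}{1-\sigma_0}\cdot\frac{\dot x_o}{\dot\sigma}=\dot x_o.$$
This preserves the invariant during the stretch. When $\sigma=1$, we have $\hat\ell<\ell$ almost surely, so lowering $\ell$ preserves it too.

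By (4), $\mathbb E[\Pi]\le2\alpha Y$. Lemma 2 gives
$$\mathbb E[J]\le W^*+(4+4\alpha)Y\le(9+8\alpha)J^{OPT}.\qquad∎$$

**Proposition 6.** *Let $N\ge2$, let $d\ge2$ be an integer, and put $L=d^d$. If $\min\{\kappa,B\}\ge(2L)^L$, then $\rho_{\rm rand}(\mathbf c,B)\ge(\log d)/72$.*

For the largest admissible $d$, we have $\log\log\log\Lambda=O(\log d)$. Bounded $\Lambda$ is again trivial. Propositions 5 and 6 thus complete the proof of Theorem 2.

## 7. Conclusion

Allowing the platform to choose its batch size changes the worst-case value of knowing future arrivals. With unlimited capacity, the deterministic ratio is at least 4, and reset rules have no guarantee. With at least two types, the optimal ratios are doubly and triply logarithmic in $\Lambda$, however large the instance.

The bounds are tight only up to constant factors, and our constants are large. For a single queue with unlimited capacity, the deterministic ratio lies between 4 and 21, and its exact value remains open. The results do not cover abandonment or attribute-dependent costs.

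## Appendix. Proofs of the Lower Bounds

### A.1. Proof of Proposition 2

Take
$$g(\mathbf y,b)=\sqrt{\log\frac{y_1+b+1}{y_1+1}},$$
which satisfies Assumption 1. All arrivals will be complete tuples. Suppose a reset rule is $\rho$-competitive. Starting with $x$ tuples and $W=0$, and with no further arrivals, it accumulates some waiting cost $\omega$. It then pays some price $\pi_x$ and leaves $x'<x$ tuples.

After each dispatch, supply $x-x'$ new tuples. Do so after a delay $\varepsilon$ short enough that $W$ is still below the thresholds of both pools. The rule repeats its action and pays $\omega+\pi_x$ per cycle. A cycle lasts at most $\omega/x+\varepsilon$.

An offline schedule can hold $k=\lfloor x/(1+\omega)\rfloor$ tuples and dispatch each refill at once. For small $\varepsilon$, it pays at most 1 per cycle in waiting. Each refill costs it at most
$$\sqrt{\log\big(1+x/(k+1)\big)}\le\sqrt{\log(2+\omega)}.$$
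Letting the number of cycles grow gives
$$\omega+\pi_x\le\rho\big(1+\sqrt{\log(2+\omega)}\big).$$
Hence $\pi_x\le C_\rho$ for a constant $C_\rho$ independent of $x$.

Now release $n$ tuples at once and nothing afterward. The squares of the rule's prices telescope to $\log(n+1)$, so it pays at least $\log(n+1)/C_\rho$. A single dispatch costs $\sqrt{\log(n+1)}$. For large $n$, this contradicts $\rho$-competitiveness. ∎

### A.2. Encoding Permits in a Matching Cost

Let $L\ge2$. Let $\psi$ be increasing and concave, with $\psi(0)=0$ and $\psi(1)=1$. Put
$$h_j=(2L)^{L-j},\qquad H=h_0,\qquad\delta=\frac1{4LH},$$
and define
$$\phi(x)=\big|\{1\le j\le L:x<h_{j-1}\}\big|.$$
Assume $N\ge2$ and $\min\{\kappa,B\}\ge H$. Label the types so that $c_N=1/\kappa$, and set
$$g(\mathbf y,b)=\delta+\psi\Big(\min\Big\{\big(\phi(y_1)-\lfloor y_N/H\rfloor\big)^+,\ 1+\big(\phi(y_1)-\phi(b)\big)^+\Big\}\Big).$$
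Since $\phi$ is nonincreasing, $g$ satisfies Assumption 1.

The instance consists of rounds of $L$ *days*. Day $j$ lasts $1/h_{j-1}$ time units. Each day is *rainy* or *dry*, and day 1 is rainy. Arrivals occur as follows.

- At the start of a round, agents arrive to cancel any imbalance, together with $H$ further complete tuples.
- At the start of a dry day $j$, type-$N$ agents arrive to raise their surplus to $jH$.
- After the last round, agents arrive to cancel the imbalance.

A policy has *cleared* day $j$ of the current round once it holds fewer than $h_{j-1}$ tuples. No day is cleared at the start of a round, and the cleared days form a growing prefix. Let $C\ge1$ be the minimum of $\sum_I\psi(|I|)$ over families of disjoint intervals that cover the round's rainy days.

**Lemma 4.**

*(a) A day that is not cleared by its end costs at least 1 in waiting.*

*(b) Consider a dispatch, and let $s$ be the latest dry day that has begun in the round, with $s=0$ if there is none. Let $I$ be the interval of days after $s$ that the dispatch newly clears. Then the dispatch costs at least $\psi(|I|)$.*

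*(c) An offline schedule pays at most $3C$ in each round, plus a final cost bounded independently of the number of rounds.*

*Proof.* Part (a) follows from the length of the day.

For (b), suppose the dispatch newly clears days $a,\dots,j$. Then $\phi(y_1)=j$ and $y_1<H$, so $\lfloor y_N/H\rfloor=s$. If $j>a$, then $b>h_{a-1}-h_a\ge h_a$, so $\phi(b)\le a$. Whether or not $j>a$, the argument of $\psi$ is therefore at least
$$\min\{(j-s)^+,\,j-a+1\}=|I|.$$

For (c), fix an optimal cover. At the start of the round, dispatch single tuples until $H$ remain. Each costs $\delta$.

At the start of each covering interval $[a,j]$, reduce the pool from $h_{a-1}$ to $h_j$ tuples. Here $b<h_{a-1}\le B$ and $\phi(b)\ge a$, so the cost is at most $\delta+\psi(j-a+1)$. At the start of each uncovered day $j$, reduce the pool to $h_j$ tuples. That day is dry, so this costs $\delta$.

There are at most $LH+1+L$ dispatches in the round, and their $\delta$ terms total at most $1/2$. Complete tuples incur waiting cost at most $\sum_jh_j/h_{j-1}=1/2$. The round lasts at most $1/L$ and the surplus is at most $LH$, so the surplus costs at most $H/\kappa\le1$. The total is at most $C+2\le3C$.

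After the last round, at most $LH+1$ tuples remain to be dispatched. ∎

By using many rounds, we may ignore the final cost.

### A.3. Proof of Proposition 3

Use Section A.2 with $L=4^d$ and $\psi(n)=\sqrt n$. Make a day rainy exactly when the policy has not cleared it before it starts. Cut the round just before each rainy day. Let the resulting segments have lengths $\lambda_1,\lambda_2,\dots$, and put $Z=\sum_i\sqrt{\lambda_i}$.

*The policy pays at least $Z$.* Every dry day is cleared before it starts. Thus, in Lemma 4(b), $I$ consists of all newly cleared days. A segment of length 1 costs at least 1 by parts (a) and (b). If $\lambda_i\ge2$, all days of the segment are cleared during the segment. This costs at least $\sqrt{\lambda_i}$ by subadditivity of the square root.

*The cover is cheaper by a factor of order $d$.* For $0\le k\le d$, let $N_k$ count the aligned intervals of length $4^k$ that contain a rainy day. Put $a_k=2^kN_k$. Then $C\le a_k$ for every $k$, and $a_0\le Z$.

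For $k<d$, exactly $e_k=4N_{k+1}-N_k$ aligned intervals of length $4^k$ are entirely dry and have a parent that is not. The dry part of segment $i$ contains at most six such intervals of each length. Therefore
$$\sum_{k<d}2^ke_k\le\sum_i\ 6\sum_{k:\,4^k<\lambda_i}2^k\le12Z.$$
Since $2^ke_k=2a_{k+1}-a_k$, the left side equals $\sum_{k=0}^da_k+a_d-2a_0$. It follows that
$$(d+1)C\le\sum_{k=0}^da_k\le14Z.$$
Lemma 4(c) now gives a ratio of at least $(d+1)/42$. ∎

### A.4. Proof of Proposition 4

We use the lower bound for online bidding (Chrobak et al. 2008). For each $\eta>0$, there is an $L$ with the following property. For every increasing sequence of positive integers ending in $L$, there is a $j\in\{1,\dots,L\}$ such that the terms up to and including the first term $\ge j$ sum to at least $(4-\eta)j$.

Take $h_j=Q^{L-j}$ for a large integer $Q$, and define $\phi$ and clearing as in Section A.2. Let $g(\mathbf y,b)=\delta+\phi(y_1)$ for a small $\delta>0$. A round starts with the arrival of $h_0$ tuples, and day $j$ lasts $4L/h_{j-1}$. No other arrivals occur in the round.

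Simulate the policy through all $L$ days. If it fails to clear some day $j$ by its end, it pays at least $4L\ge4j$ on that day. Otherwise, the distinct positive values of $\phi(y_1)$ at its dispatches form an increasing sequence ending in $L$. In either case, there is a day $j$ by whose end it has paid at least $(4-\eta)j$. End the round after that day.

The offline schedule reduces its pool to $h_j$ tuples at the start of the round. It pays at most $j+\delta+4L^2/Q$. Repeat the rounds so that the final clearing cost is negligible. Then let $Q\to\infty$, $\delta\to0$, and finally $\eta\to0$. ∎

### A.5. Proof of Proposition 6

Use Section A.2 with $L=d^d$ and $\psi(n)=n^{1/\log d}$, so that $\psi(d^k)=2^k$. View the days as the leaves of a complete $d$-ary tree of height $d$. In each round, independently draw the following version of Meyerson's distribution.

The root is *live*, and so is the first child of every live node. Each later child is live with probability $1/2$ if its preceding sibling is live, using independent coins. No other node is live. The rainy days are the live leaves. A node is live exactly when its first day is rainy.

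A live internal node has on average $2-2^{1-d}$ live children. Hence the expected number of rainy days is
$$(2-2^{1-d})^d\ge2^{d-1}.$$

*Online cost.* Condition on the policy's coins and on the weather through today. We claim that any node of height $k$ contains at most $2^k$ rainy days from today onward, in expectation.

This is clear for a node that starts after today. For a node containing today, consider today's ancestor at each height $i<k$. In expectation it has at most one live later sibling, and each live sibling contributes at most $2^i$. The total is at most $1+\sum_{i<k}2^i=2^k$, which proves the claim.

An interval $I$ with $d^{k-1}<|I|\le d^k$ meets at most two nodes of height $k$. It therefore contains at most $2^{k+1}\le4\psi(|I|)$ rainy days from today onward, in conditional expectation.

Each rainy day either costs at least 1 in waiting or is cleared by a dispatch on or before that day. In the second case, it belongs to that dispatch's interval $I$ in Lemma 4(b). The interval is determined by the policy's coins and the weather through the day of the dispatch. Summing over days and dispatches shows that the expected number of rainy days is at most four times the expected cost. Each round therefore costs at least $2^{d-3}$ in expectation.

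*Offline cost.* Put $r=\lfloor\log d\rfloor$. Starting at the root, cover a live node by one interval if it is a leaf or has at least $r$ live children. Otherwise recurse on its live children. Let $2^k\zeta_k$ be the expected cost of this cover for a live node of height $k$, so that $\zeta_0=1$.

The number $\xi$ of live children satisfies
$$\Pr(\xi\ge r)=2^{1-r},\qquad\mathbb E[\xi\,\mathbf 1_{\xi<r}]=2-(r+1)2^{1-r}.$$
Hence
$$\zeta_k=2^{1-r}+\big(1-(r+1)2^{-r}\big)\zeta_{k-1}.$$
Since $d\ge2^r$, this gives
$$\zeta_d\le\frac2{r+1}+e^{-(r+1)}\le\frac3{\log d}.$$
By Lemma 4(c), the expected offline cost per round is at most $9\cdot2^d/\log d$.

The distribution does not depend on the policy. Averaging the competitive inequality over it, and letting the number of rounds grow, gives $\rho\ge(\log d)/72$. ∎
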